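# ClockSSM: How Many Weights It Takes to Lift the Curse of Memory by Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far reparameterization can remove the ill-conditioning that long memory causes in the training of state-space models (SSMs). With complex eigenvalues and memory length $T$, the standard exponential parameterization leaves a Hessian condition number of order $T^2$. We prove that the optimum over all parameterizations with $k\ge4$ real weights per mode is $T^{2/k+o(1)}$, so no parameterization of fixed size lifts this curse of memory. Reparameterizing only the recurrent weights cannot lift it at any size. We then construct an explicit parameterization that does. It stores each frequency in a bank of clocks and switches the mode off when the clocks disagree. Its condition number, learning rate and local convergence rate are independent of the memory length and of the hidden dimension. It uses $(4+o(1))\log T/\log\log T$ weights per mode, and $(1-o(1))\log T/\log\log T$ are necessary.

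## 1. Introduction

Recurrent models become harder to train as their memory grows (Li et al., 2022a). State-space models respond by training their eigenvalues indirectly, through a nonlinear function of the weights (Gu et al., 2022; Orvieto et al., 2023). Wang & Li (2024) gave this practice a theory. For real eigenvalues they defined stable reparameterizations and bounded the resulting gradients. They also asked which reparameterization is best when all modes share one learning rate.

Many SSMs have complex eigenvalues, including S4D, the LRU and Mamba-3 (Lahoti et al., 2026), and real diagonal models are provably inefficient on oscillating targets (Ran-Milo et al., 2024). In the complex case the usual remedy is incomplete. Zucchet & Orvieto (2024) showed that normalization and reparameterization control the sensitivity to the modulus of an eigenvalue, while the sensitivity to its angle still diverges. They also found that making the angle's scale depend on the modulus harms learning. **Can any reparameterization make the conditioning of an SSM independent of its memory length, and at what cost?**

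We answer this question for a linear SSM layer. The natural distance between complex eigenvalues is hyperbolic. A unit frequency band contains about $T$ distinguishable modes of memory $T$, all within distance $2\log T$ of one another. Weights live in a Euclidean space, where so many separated points fit so close together only if the dimension is large.

Our contributions are the following.

1. We prove that **every** parameterization with $k$ weights per mode, diagonal or dense, has condition number at least $T^{2/k-o(1)}$. We show that this exponent is attained for every integer $k\ge4$.
2. We prove that reparameterizing only the recurrent weights gives condition number $\Omega(\log\log T)$, however many weights are used.
3. We construct a parameterization with **bounded condition number**, using a number of weights that is optimal up to a factor $4+o(1)$. Under it, gradient descent converges locally at a rate independent of $T$.

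**Notation.** We write $|\cdot|$ for Euclidean norms, identifying $\mathbb C$ with $\mathbb R^2$, and $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and for operator norms. The hidden dimension is $m$ and the memory length is $T\ge16$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameter $\delta$ of Definition 2.1.

## 2. Background

This section fixes the model, the targets and the measure of conditioning.

### 2.1 State-space models

A linear SSM layer with scalar input is

$$\frac{dh_t}{dt}=Ah_t+Ux_t,\qquad \hat y_t=c^\top h_t,\qquad h_{-\infty}=0, \tag{1}$$

where $U,c\in\mathbb C^m$ and the eigenvalues of $A\in\mathbb C^{m\times m}$ lie in

$$\mathbb H=\{\lambda=-\sigma+\mathrm i\omega:\ \sigma>0\}.$$

Its memory kernel is $\rho(t)=c^\top e^{At}U$. A diagonal layer with the input normalization of Orvieto et al. (2023) has

$$\rho=\sum_{i=1}^m c_i\,e_{\lambda_i},\qquad e_\lambda(t)=\sqrt{2\sigma}\,e^{\lambda t}. \tag{2}$$

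We call $(\lambda,c)\in\mathcal Z:=\mathbb H\times\mathbb C$ a *mode*. Its memory length is $1/\sigma$. The loss for a target kernel $\rho^*$ is $\mathcal L=\frac12\|\rho-\rho^*\|^2$, which is half the mean squared error under white-noise input.

### 2.2 Targets and their geometry

Let $g_\lambda(t)=(1-2\sigma t)e_\lambda(t)$. The functions $e_\lambda,g_\lambda$ are orthonormal, and differentiation gives

$$d(c\,e_\lambda)=\Big(dc+\frac{\mathrm i c\,d\omega}{2\sigma}\Big)e_\lambda-\frac{c\,d\lambda}{2\sigma}\,g_\lambda . \tag{3}$$

We therefore give $\mathcal Z$ the metric $|d\lambda|^2/\sigma^2+|dc|^2$, and $\mathcal Z^m$ the product metric. The factor $\mathbb H$ is then the hyperbolic plane. Distances, and singular values of maps into these spaces, always refer to these metrics.

**Definition 2.1 (Targets of memory $T$).** Fix $\delta\in(0,\frac12]$. A mode is *admissible* if $1/T<\sigma<1$ and $1<|c|<4$. A *target* is a kernel (2) with admissible modes such that the Gram matrix of the $2m$ functions $e_{\lambda_i},g_{\lambda_i}$ has spectrum in $[\delta,1/\delta]$.

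The definition excludes vanishing modes and nearly coinciding modes, which cause ill-conditioning even at short memory. By (3), at every target

$$\|d\rho\|^2\asymp\sum_{i=1}^m\Big(\frac{|d\lambda_i|^2}{\sigma_i^2}+|dc_i|^2\Big). \tag{4}$$

### 2.3 Parameterization and condition number

**Definition 2.2 (Parameterization).** A *parameterization with $k$ weights per mode* is a $C^1$ map $\theta\in\mathbb R^{km}\mapsto\rho_\theta\in L^2$ whose values are kernels of systems (1).

- It is *mode-wise* if $\rho_\theta=\sum_i\phi(\theta_i)$, where $\phi:\mathbb R^k\to L^2$ is a parameterization with $m=1$.
- It is *recurrent-only* if $\theta=(w,c)$ and $\rho_\theta=\sum_i c_ie_{f_i(w)}$ for a $C^1$ map $f$ into $\mathbb H^m$.

The general case includes dense and low-rank recurrent matrices, any input normalization and trainable time steps. The schemes of Wang & Li (2024) act mode by mode on the recurrent weights alone.

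Suppose $\rho_\theta$ is a target. The loss for that target has Hessian $D\rho_\theta^*D\rho_\theta$ at its minimizer $\theta$. Let $\Lambda_1(\theta)\ge\Lambda_2(\theta)\ge\cdots$ be the eigenvalues. At most $4m$ of them are nonzero (Lemma B.1).

**Definition 2.3 (Condition number).** Set

$$\kappa=\frac{\sup\Lambda_1(\theta)}{\inf\Lambda_{4m}(\theta)},$$

where $\theta$ ranges over all weights that realize a target. We set $\kappa=\infty$ if some target is not realized, and we read a ratio with zero denominator as $\infty$.

Gradient descent is linearly stable at $\theta$ only if its learning rate satisfies $\eta\le2/\Lambda_1$. Its slowest component then contracts by the factor $1-\eta\Lambda_{4m}$ per step. So when one learning rate must serve all targets, reducing the error by a constant factor takes order $\kappa$ steps near the worst minimizer.

For a real eigenvalue, $\lambda=-e^{v}$ gives $|d\lambda|/\sigma=|dv|$, and the memory length drops out. For the standard complex choice $\lambda=-e^v+\mathrm i\omega$, the singular values are $1$ and $1/\sigma$. Hence $\kappa\asymp T^2$.

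## 3. Main results

We first prove two lower bounds. We then find the optimal exponent at fixed size, and finally remove the dependence on $T$.

**Table 1.** Condition number for fixed $m$ as $T\to\infty$.

| Parameterization | Weights per mode | $\kappa$ |
|---|---|---|
| Standard exponential | $4$ | $\Theta(T^2)$ |
| Best possible (Theorems 3.1, 3.4) | fixed $k\ge4$ | $T^{2/k+o(1)}$ |
| Any recurrent-only (Theorem 3.3) | any number | $\Omega(\log\log T)$ |
| ClockSSM (Theorem 3.5) | $\Theta(\log T/\log\log T)$ | $O(1)$ |

### 3.1 Curse of memory under every parameterization

**Theorem 3.1 (Curse of memory at fixed size).** Every parameterization with $k$ weights per mode satisfies

$$\kappa\gtrsim\frac{T^{2/k}}{m\log^2T}.$$

If it is mode-wise, realizes all targets and has $m\ge2$, then there are a single target and a single minimizer $\theta$ of its loss with

$$\frac{\Lambda_1(\theta)}{\Lambda_{4m}(\theta)}\gtrsim\frac{T^{2/k}}{\log^2T}.$$

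The proof is in Appendix B.1. The parameterization may depend on $T$. The second statement shows that, for mode-wise schemes, tuning the learning rate to the target does not avoid the bound.

**Remark 3.2 (Other optimizers).** Let $\theta\mapsto\rho_\theta$ be any 1-Lipschitz map from $\mathbb R^k$ to $L^2$, with any number of hidden states. Consider $\lfloor T/8\rfloor$ one-mode targets in a unit frequency band, with $\sigma=3/T$, $c=5/2$ and frequency spacing $8/T$. They satisfy $|\langle e_\lambda,e_{\lambda'}\rangle|\le3/5$, so they are more than $2$ apart. Weights that fit different targets to error $1/2$ are therefore more than $1$ apart.

Suppose an optimizer starts from a fixed point and can fit each target in $J$ steps of length at most $1$. Comparing volumes gives $(2J+1)^k\ge\lfloor T/8\rfloor$. Clipped and adaptive methods with bounded steps thus also need $\Omega(T^{1/k})$ steps.

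Theorem 3.1 suggests using more weights. If they affect only the eigenvalues, no number of them is enough.

**Theorem 3.3 (Recurrent weights alone do not suffice).** Every recurrent-only parameterization satisfies $\kappa\gtrsim\log\log T$, with a constant independent of $k$ and $m$.

The proof is in Appendix B.2.

### 3.2 The best parameterization of a given size

**Theorem 3.4 (The exponent is attained).** For every integer $k\ge4$ and every $\varepsilon>0$ there is $C=C(k,\varepsilon,\delta)$ with the following property. For every $T$, some smooth mode-wise parameterization with $k$ weights per mode satisfies $\kappa\le C\,T^{2/k+\varepsilon}$ for all $m$.

The proof is in Appendix B.3. It coils the frequency axis at every scale until the axis nearly fills $\mathbb R^k$. With the usual four weights per mode, the optimum is therefore $T^{1/2+o(1)}$, compared with $T^2$ for the standard scheme.

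### 3.3 Lifting the curse of memory

We now encode an eigenvalue by its phases $e^{\mathrm i\omega t}$ at geometrically spaced lags $t$. We call these phases *clocks*. Clocks at short lags locate $\omega$ roughly, and clocks at longer lags refine it.

Put $R=\log T$ and $u=\log(1/\sigma)$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set

$$b=\max\{2,\lfloor\tfrac12\log R-\log\log R\rfloor\},\qquad B=e^b,\qquad L=\lceil B^2\rceil,\qquad n=\lceil R/b\rceil .$$

Define

$$
\begin{aligned}
p_l(\lambda)&=\sum_{j\in\mathbb Z,\ j\equiv l\ (\mathrm{mod}\ L)}\chi(u-j)\,\chi(j+L-u)\,\exp(\mathrm i\omega e^j), &&0\le l<L,\\
q_j(\lambda)&=B\,\chi\Big(\frac{u-jb}{L}\Big)\exp(\mathrm i\omega B^j), &&0\le j\le n .
\end{aligned}
\tag{5}
$$

At most one term of each $p_l$ is nonzero. These coordinates form a circular buffer that holds the $L$ finest significant digits of $\omega$. The $q_j$ hold the coarser digits more compactly, in base $B$, and are switched on slowly.

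The *code* of $\lambda$ is

$$\Gamma(\lambda)=(u,\omega,p,q)\in\mathbb R^{k-2},\qquad k=2L+2n+6 .$$

Let $S=\{\lambda:-10\le u\le R+10\}$. The weights of one mode are $w\in\mathbb R^{k-2}$ and $a\in\mathbb C$. Let $\lambda(w)\in S$ be the eigenvalue whose code is nearest to $w$. For a small absolute constant $r>0$, define

$$
\begin{aligned}
E&=\frac{\operatorname{dist}(w,\Gamma(S))^2}{r^2}+\frac{|a|^2}{900}+\chi(-5-w_1)+\chi(w_1-R-5),\\
c(w,a)&=a\,(1-E)_+^3,\qquad\qquad \phi(w,a)=c(w,a)\,e_{\lambda(w)} .
\end{aligned}
\tag{6}
$$

The nearest code is unique wherever $c\ne0$, and $\phi=0$ elsewhere. We call the resulting mode-wise model *ClockSSM*. Its recurrence is still a diagonal layer with $m$ states.

**Theorem 3.5 (Memory-independent conditioning).** The map $\phi$ is $C^2$. Its first two derivatives are bounded on all of $\mathbb R^k$ by an absolute constant. For all $m$ and $T$, ClockSSM satisfies

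$$\kappa\lesssim1,\qquad k=(4+o(1))\frac{\log T}{\log\log T}.$$

The proof is in Appendix B.4. Conversely, for fixed $m$, Theorem 3.1 shows that bounded $\kappa$ forces $T^{1/k}=O(\log T)$. Therefore **the number of weights per mode needed to lift the curse of memory lies between $1-o(1)$ and $4+o(1)$ times $\log T/\log\log T$.**

The gate in (6) is what escapes Theorem 3.3. That proof examines midpoints between distant weights, and the gate may switch the mode off at such points.

### 3.4 Consequence for gradient descent

**Theorem 3.6 (Memory-independent convergence).** There are $r_0,\eta,\gamma>0$, depending only on $\delta$, such that ClockSSM has the following properties for all $m$ and $T$.

1. If the modes of $\theta_0$ are within distance $r_0$ of those of a target, then gradient descent with learning rate $\eta$ satisfies $\mathcal L(\theta_j)\le(1-\gamma)^j\mathcal L(\theta_0)$.
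2. Suppose the targets $\rho^{(0)},\dots,\rho^{(J)}$ have consecutive mode distances at most $r_0/2$, and the modes of $\theta_0$ are within $r_0$ of those of $\rho^{(0)}$. Training on these targets in turn reaches loss $\varepsilon\le\frac12$ on $\rho^{(J)}$ in $O(J+\log(1/\varepsilon))$ steps.

The proof is in Appendix B.5.

**Remark 3.7.** Take a one-mode target $\rho^*$ with $\sigma^*\le\frac12$. The windowed kernel $e^{-st}\rho^*(t)$, rescaled to the norm of $\rho^*$, has mode $(\lambda^*-s,c^*)$. Decreasing its decay rate geometrically from $\frac12$ to $\sigma^*$ gives $J=O(\log T)$. From an initial guess of fixed accuracy, the target is thus learned in $O(\log(T/\varepsilon))$ steps. This contrasts with the $\Omega(T^{1/k})$ steps of Remark 3.2.

## 4. Related works

**Curse of memory.** Li et al. (2022a) identified the phenomenon in both approximation and optimization, and Song (2026) gives sharp state counts for power-law memory. The closest works are Wang & Li (2024), who optimize an upper bound on the gradient for real eigenvalues, and Zucchet & Orvieto (2024), who analyze particular complex parameterizations. Morgan et al. (2026) exhibit ill-conditioned Hessians for trainable poles. To our knowledge, no earlier result bounds the conditioning of all parameterizations, or makes it independent of memory for complex modes.

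**Reparameterization as geometry.** Amid & Warmuth (2020) and Li et al. (2022b) realize non-Euclidean gradient methods by reparameterization, the latter through Nash's embedding theorem. ClockSSM also embeds the desired metric. An isometric embedding alone gives no uniform control off the embedded surface. We need a neighborhood of fixed thickness, and this requirement determines the number of weights.

**Metric embeddings.** Our proofs adapt several existing ideas.

- Packing bounds for Lipschitz parameterizations underlie the Lipschitz widths of Petrova & Wojtaszczyk (2023).
- Lemma B.2 says that a well-conditioned parameterization is locally a Lipschitz quotient in the sense of Bates et al. (1999).
- Theorem 3.3 is an analogue of Bourgain's (1986) distortion bound for trees. Its self-improvement argument is of the kind used by Kloeckner (2014).
- The nested tubes in Theorem 3.4 follow the snowflake constructions of Wu (2015) and Romney & Vellis (2017). We prove the smooth version that we need.
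- The threshold $\log T/\log\log T$ is what the relation between volume growth and embedding dimension for graphs suggests (Krauthgamer & Lee, 2007).
- Reading a frequency from geometrically spaced phases is the principle of Kitaev's (1995) phase estimation.

## 5. Conclusion

For SSMs with complex modes, $k$ weights per mode give an optimal condition number of $T^{2/k+o(1)}$. The dependence on memory can be removed with $\Theta(\log T/\log\log T)$ weights per mode and no fewer, and doing so requires reparameterizing more than the eigenvalues.

These results concern one linear layer with white-noise input and as many states as the target. Theorem 3.6 is local. ClockSSM must be initialized near its code, because a closed gate passes no gradient. We have not optimized the absolute constants or tested the scheme numerically. The exact constant between $1$ and $4$ remains open, as does the optimal order for recurrent-only schemes of unlimited size.

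## A. Theoretical backgrounds

### A.1 The hyperbolic plane

The closed ball of radius $\varrho$ about $-\sigma_0+\mathrm i\omega_0$ lies in the box

$$e^{-\varrho}\sigma_0\le\sigma\le e^\varrho\sigma_0,\qquad|\omega-\omega_0|\le\sigma_0\sinh\varrho. \tag{7}$$

Given $z,z_1,z_2\in\mathbb H$ and $s>0$, there is $z'$ with $d(z,z')=s$ and

$$d(z',z_j)\ge d(z,z_j)+s-\log4,\qquad j=1,2. \tag{8}$$

To see this, leave $z$ in a direction that makes an angle of at least $\pi/2$ with the directions of both $z_j$. The law of cosines gives $\cosh d(z',z_j)\ge\cosh s\,\cosh d(z,z_j)$, which implies (8).

### A.2 Isotopy extension

**Theorem A.1 (Hirsch, 1976, Chapter 8, Theorem 1.3).** Let $V$ be a compact submanifold, possibly with boundary, of a manifold $M$ without boundary. Every smooth isotopy of embeddings $V\to M$ that starts at the inclusion extends to a compactly supported smooth isotopy of diffeomorphisms of $M$ that starts at the identity.

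## B. Proofs for theorems and lemmas

The four lemmas are stated and proved in Appendix B.6.

### B.1 Proof for Theorem 3.1

For the first statement we may assume $\kappa<\infty$, so $k\ge4$.

**A region of targets.** Let $\Omega_i$ be the set of admissible modes with $\omega\in I_i=(100mi,\,100mi+1)$, and let $\Omega=\prod_{i=1}^m\Omega_i$. For eigenvalues in different bands, $\mu=-(\lambda+\bar\lambda')$ satisfies $|\mu|\ge99m$. Since $\int_0^\infty t^je^{-\mu t}dt=j!/\mu^{j+1}$, every Gram entry between different bands has modulus at most

$$2\big(|\mu|^{-1}+4|\mu|^{-2}+8|\mu|^{-3}\big)\le\frac{3}{99m}.$$

The Gram spectrum thus lies in $[\frac12,2]$, and every point of $\Omega$ gives a target.

Let $\mathcal U$ be the set of weights realizing these targets, and let $F:\mathcal U\to\Omega$ return their modes. By Lemma B.1, $\mathcal U$ is open and $F$ is $C^1$. Preimages of compact sets are closed in $\mathbb R^{km}$, because $\theta\mapsto\rho_\theta$ is continuous.

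By (4), after rescaling the weights, the $4m$ singular values of $DF$ lie in $[1/D,1]$ with $D^2\lesssim\kappa$. So Lemma B.2 applies.

**Packing.** In each band take $\lfloor T/8\rfloor$ modes with $\sigma=3/T$ and $c=5/2$, whose frequencies are the midpoints of disjoint intervals of length $8/T$. By (7), their closed unit balls are disjoint and lie in $\Omega_i$.

Any two of these modes can be joined by moving to $\sigma=\frac12$, changing frequency and moving back. This path has length at most $2\log(T/6)+2\le2\log T-1$.

Taking products gives at least $(T/16)^m$ points of $\Omega$ with disjoint unit balls, joined by paths of length at most $\sqrt m(2\log T-1)$. Lift these paths from a realization of one of the points, using Lemma B.2(ii). By Lemma B.2(i), the open unit balls about the lifted endpoints are disjoint. They all lie in a ball of radius $2D\sqrt m\log T$. Comparing volumes gives

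$$(2D\sqrt m\log T)^{km}\ge(T/16)^m,\qquad\text{so}\qquad D\ge\frac{T^{1/k}}{4\sqrt m\log T}.$$

**A single minimizer.** Now let the parameterization be mode-wise and realize all targets. Distinct exponentials are linearly independent, so $\phi$ realizes every mode of every $\Omega_i$. If $D\phi$ has rank below four at one of these realizations, the claimed ratio is infinite at some minimizer.

Otherwise, let $S_i$ be the supremum of the largest singular value of $D\phi$ over the realizations of $\Omega_i$, and let $s_i$ be the infimum of the fourth. The argument above, applied to one mode, gives $S_i/s_i\gtrsim T^{1/k}/\log T$. Hence

$$\max(S_1/s_2,\ S_2/s_1)\gtrsim T^{1/k}/\log T .$$

Choose $\theta_1,\theta_2$ that come within a constant factor of this bound, and choose the other $\theta_i$ over their bands. By (3) and the Gram bound,

$$\|D\rho_\theta v\|^2\asymp\sum_i\|D\phi(\theta_i)v_i\|^2 .$$

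The second statement follows. ∎

### B.2 Proof for Theorem 3.3

Assume $\kappa<\infty$. Let $\Omega'\subset\mathbb H^m$ be the product of the regions $\{1/T<\sigma<1,\ \omega\in I_i\}$. After relabeling the modes, $f^{-1}(\Omega')$ is nonempty.

The map $(w,c)\mapsto(f(w),c)$ has a block diagonal derivative. By (4), after rescaling $w$, the singular values of $Df$ over $\Omega'$ lie in $[1/D,1]$ with $D^2\lesssim\kappa$.

By (7), $\Omega'$ contains a closed ball of radius $\varrho=\frac12\log T-1$ whose center has all $\sigma_i=T^{-1/2}$. By Lemma B.2, the center has a preimage $w_0$, and $f$ is 1-Lipschitz on the ball $B(w_0,\varrho)$.

Define the *slope* of a segment $[x,y]$ in this ball as $d(f_1(x),f_1(y))/|x-y|$. Every slope is at most $1$. We construct segments of increasing slope, starting with any segment of length $\ell_0=\varrho/3$ issuing from $w_0$.

**One step.** Suppose $[x,y]$ has slope $\alpha$ and length $\ell\ge12D^2$. Let $v$ be its midpoint and put $s=\ell/(4D^2)\ge3$. Apply (8) to $f_1(v),f_1(x),f_1(y)$. Lift the resulting geodesic, holding the other eigenvalues fixed. This gives $v'$ with $|v'-v|\le\ell/(4D)$ and

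$$d(f_1(v'),f_1(x))+d(f_1(v'),f_1(y))\ge\alpha\ell+2s-2\log4\ge\ell\Big(\alpha+\frac1{4D^2}\Big).$$

The parallelogram law gives

$$|v'-x|+|v'-y|\le\sqrt{\ell^2+4|v'-v|^2}\le\ell\Big(1+\frac1{8D^2}\Big).$$

So one of $[x,v']$ and $[v',y]$ has slope at least

$$\frac{\alpha+1/(4D^2)}{1+1/(8D^2)}\ge\alpha+\frac1{9D^2}.$$

Its length lies in $[\ell/4,3\ell/4]$.

**Iteration.** Each new segment lies within $\ell/4$ of the previous one. All segments therefore stay within $2\ell_0$ of $w_0$. All the geodesics stay within $2\ell_0+\ell_0/4<\varrho$ of the center, so every step is justified.

Since slopes cannot exceed $1$, there are at most $9D^2$ steps. The last segment is shorter than $12D^2$, which gives

$$4^{-9D^2}\varrho/3<12D^2 .$$

Together with $D\ge1$, this yields $D^2\gtrsim\log\log T$. ∎

### B.3 Proof for Theorem 3.4

**A first map.** Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{k-1}$. Define $P:\mathbb R^k\to\mathcal Z$ by

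$$\omega=x_1,\qquad\sigma=\sqrt{|x'|^2+(2T)^{-2}},\qquad c=8(x_2+\mathrm ix_3)/\sigma .$$

For an admissible mode, both $x_2^2+x_3^2$ and $(2T)^{-2}$ are below $\sigma^2/4$. Hence every admissible mode is attained, and its preimages satisfy $x_4^2+\dots+x_k^2>\sigma^2/2$.

At these points the map $x\mapsto(x_1,x_2,x_3,\sigma)$ has singular values of order one. So the four singular values of $DP$ are of order $1/\sigma$. We now compensate for most of this factor.

**Coiling at every scale.** Take a large integer $\beta$, and let $\Psi$ be the diffeomorphism of Lemma B.3. Put $M=\beta^k$, and let $J$ be the least integer with $M^J\ge T$. Define

$$\Psi_j(x)=M^{-j}\Psi(M^jx),\qquad\Phi=\Psi_0\circ\dots\circ\Psi_J .$$

The map $\Psi_j$ is the identity outside the tube $\mathcal T_j=\{|x'|\le M^{-j}\}$ and preserves that tube. On $\mathcal T_{j+1}$, its singular values are within a factor $C_k$ of $\beta^{k-1}$.

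Suppose $P(x)$ is admissible. Then $\frac{\sqrt3}2\sigma\le|x'|\le\sigma$, so $x\in\mathcal T_j\setminus\mathcal T_{j+1}$ for some $0\le j\le J$. The factors of $\Phi$ behave as follows.

- For $i>j$, the map $\Psi_i$ is the identity near $x$.
- The derivative of $\Psi_j$ and its inverse are bounded in terms of $k$ and $\beta$, by periodicity and compactness.
- For $i<j$, the map $\Psi_i$ is evaluated at a point of $\mathcal T_{i+1}$.

Thus the four singular values of $D(P\circ\Phi^{-1})$ at $\Phi(x)$ are within a factor $C_{k,\beta}C_k^j$ of $M^j\beta^{-(k-1)j}=\beta^j$. If $\beta\ge C_k$, they all lie between $1/C_{k,\beta}$ and $C_{k,\beta}(C_k\beta)^J$.

Parameterize each mode by $P\circ\Phi^{-1}$. Since $J\le1+\log T/(k\log\beta)$, equation (4) gives

$$\kappa\le C_{k,\beta,\delta}\;T^{\frac2k\left(1+\frac{\log C_k}{\log\beta}\right)} .$$

Choose $\beta$ large in terms of $k$ and $\varepsilon$. ∎

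### B.4 Proof for Theorem 3.5

All constants in this proof are absolute. Since $L=O(R/\log^2R)$ and $n=(2+o(1))R/\log R$, the value of $k$ is as claimed.

Near a point $\lambda_0$ we use the *local coordinates* $v=(u,e^{u_0}\omega)$. Within unit distance of $\lambda_0$, their Euclidean metric is comparable to the hyperbolic metric. By Lemma B.4, $\Gamma$ has bounded derivatives of orders one to three in these coordinates, and both singular values of $D\Gamma$ are of order one.

**The nearest code.** For $r\le\frac14$, let

$$W=\{w:\ -8<w_1<R+8,\ \operatorname{dist}(w,\Gamma(S))<2r\}.$$

For $w\in W$ a nearest code exists, because $u$ and $\omega$ are coordinates of $\Gamma$. It has $|u-w_1|<2r$, so it comes from the interior of $S$.

Two nearest codes are within $4r$ of each other. By Lemma B.4(b), their local coordinates then differ by $O(r)$. On the coordinate segment between them, $|w-\Gamma|=O(r)$. The Hessian of $\frac12|w-\Gamma(v)|^2$ there is

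$$H=D\Gamma^\top D\Gamma-\langle w-\Gamma,D^2\Gamma\rangle .$$

Fix $r$ small enough that the eigenvalues of $H$ are positive and of order one. The nearest code is then unique, and by compactness it depends continuously on $w$.

The nearest code solves $D\Gamma(v)^\top(w-\Gamma(v))=0$. By the implicit function theorem, $v(w)$ is smooth and

$$Dv=H^{-1}D\Gamma^\top. \tag{9}$$

Differentiating once more uses only the first three derivatives of $\Gamma$. So $Dv$ and $D^2v$ are bounded.

**Global bounds.** The function $Q=\operatorname{dist}(w,\Gamma(S))^2/r^2$ has gradient $2(w-\Gamma(\lambda(w)))/r^2$ on $W$. Its first two derivatives are therefore bounded there.

The support of $c$ lies in the closed set

$$\{Q\le1,\ \ -6\le w_1\le R+6,\ \ |a|\le30\},$$

which is contained in $W\times\mathbb C$. Hence $c$ is $C^2$ on $\mathbb R^k$ with bounded derivatives.

The $L^2$ norms of the derivatives of $e_\lambda$ in local coordinates do not depend on the base point, by time rescaling and modulation. So $\phi$ is $C^2$ with bounded first and second derivatives.

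**Realization.** Put $s=|a|^2/900$. If $c\neq0$ and $-1\le u\le R+1$, the two $\chi$ terms in (6) vanish nearby, and

$$|c|=30\sqrt s\,(1-Q-s)^3 .$$

At $Q=0$, this increases from $0$ to a value above $7$ as $s$ increases from $0$ to $1/7$. So every admissible mode is realized with $w=\Gamma(\lambda)$.

**Lower bound on the derivative.** Consider any weights whose mode satisfies

$$-1\le u\le R+1,\qquad\tfrac12\le|c|\le5. \tag{10}$$

We show that every unit tangent vector of $\mathcal Z$ is the image of a bounded weight velocity. The following three bounded velocities leave $\lambda$ fixed, the last one by (9).

| Velocity | Resulting $\dot c/c$ |
|---|---|
| $\dot a=\mathrm ia$ | $\mathrm i$ |
| $\dot a=a$ | $1-6s/(1-Q-s)$ |
| $\dot w=w-\Gamma(\lambda(w))$ | $-6Q/(1-Q-s)$ |

The last two values vanish together only at $(Q,s)=(0,1/7)$, where $|c|>7$. The pairs $(Q,s)$ with $\frac12\le|c|\le5$ form a fixed compact set that avoids this point. So one of the two values is bounded away from zero. Every unit change of $c$ at fixed $\lambda$ therefore has bounded cost.

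By (9), the velocity $\dot w=D\Gamma(D\Gamma^\top D\Gamma)^{-1}H\dot v$ produces any prescribed unit $\dot v$ at bounded cost. It causes a bounded change of $c$, which the velocities in the table can cancel.

Thus the map $(w,a)\mapsto(\lambda,c)$ has four singular values of order one wherever (10) holds.

Finally, if $\rho_\theta$ is a target, linear independence of exponentials forces the modes of $\theta$ to be those of the target in some order. Equation (4) now gives $\kappa\lesssim1$. ∎

### B.5 Proof for Theorem 3.6

Use the coordinates $y_i=\big((\lambda_i-\lambda_i^*)/\sigma_i^*,\ c_i-c_i^*\big)$. On $|y|\le\frac12$, every mode satisfies (10), and $|y|$ is comparable to the mode distance from the target.

The kernel is a sum of terms that each depend on one $y_i$. The triangle inequality therefore gives

$$\|D^2_y\rho[\xi,\xi]\|\lesssim\sum_i|\xi_i|^2=|\xi|^2,$$

uniformly in $m$. By (4), $\|D_y\rho(0)\xi\|\asymp|\xi|$. Taylor's formula then gives $r_1=r_1(\delta)\le\frac12$ such that, on $|y|\le r_1$,

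$$\mathcal L\asymp|y|^2,\qquad|\nabla\mathcal L|\asymp|y|,\qquad\|\nabla^2\mathcal L\|\lesssim1 . \tag{11}$$

By Appendix B.4, the map $\theta\mapsto y$ acts block by block, has $4m$ singular values of order one, and has a bounded second derivative. So (11) also holds for derivatives with respect to $\theta$.

Suppose $|y(\theta)|\le r_1/2$. If $\eta$ is small in terms of $\delta$, the whole segment of a gradient step stays in $|y|\le r_1$. By (11),

$$\mathcal L(\theta-\eta\nabla\mathcal L)\le\mathcal L(\theta)-\tfrac\eta2|\nabla\mathcal L(\theta)|^2\le(1-\gamma)\mathcal L(\theta).$$

Since $\mathcal L\asymp|y|^2$, a sufficiently small $r_0$ keeps all iterates in $|y|\le r_1/2$, by induction. This proves part 1.

It also shows that a bounded number of steps reduces the mode distance from $r_0$ to $r_0/2$. The model is then within $r_0$ of the next target. Repeating this and applying part 1 to the last target proves part 2. ∎

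### B.6 Lemmas

**Lemma B.1 (Modes depend smoothly on the kernel).** Let $\rho^*$ be a target. There is a smooth map from an $L^2$ neighborhood of $\rho^*$ to $\mathcal Z^m$ with the following property. Every kernel of a system (1) in this neighborhood has the form (2), with modes given by this map.

*Proof.* We use Prony's method. The numbers

$$\mu_j=\int_0^\infty\frac{t^j}{j!}e^{-t}\rho(t)\,dt$$

are bounded linear functionals of $\rho$. For a system (1), they equal $c^\top G^{j+1}U$, where $G=(I-A)^{-1}$.

Form $H_0=(\mu_{i+j})$ and $H_1=(\mu_{i+j+1})$ for $0\le i,j<m$. Then $H_0=OK$ and $H_1=OGK$, where $O$ has rows $c^\top G^i$ and $K$ has columns $G^{j+1}U$.

At $\rho^*$ the matrix $H_0$ is invertible, by the Vandermonde determinant, so it stays invertible nearby. For nearby kernels of systems (1), the matrix $H_0^{-1}H_1=K^{-1}GK$ thus has the eigenvalues $1/(1-\lambda_i)$ of $G$.

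These eigenvalues are simple at $\rho^*$. They therefore remain simple nearby and are smooth functions of the $\mu_j$. The amplitudes $c_i$ solve a nonsingular Vandermonde system, so they are smooth as well. ∎

**Lemma B.2 (Lifting).** Let $\Omega$ be open in a complete Riemannian manifold. Let $F:\mathcal U\to\Omega$ be $C^1$ on an open set $\mathcal U\subset\mathbb R^N$. Assume that preimages of compact sets are closed in $\mathbb R^N$, and that $DF$ is onto with singular values in $[1/D,1]$.

(i) If the closed ball of radius $\varrho$ about $F(w)$ lies in $\Omega$, then the open ball $B(w,\varrho)$ lies in $\mathcal U$, and $F$ is 1-Lipschitz on it.

(ii) If a piecewise $C^1$ path of length $\ell$ in $\Omega$ joins $F(w)$ to $z$, then $z=F(w')$ for some $w'$ with $|w'-w|\le D\ell$.

*Proof.* (i) Follow a segment of length less than $\varrho$ from $w$. While it stays in $\mathcal U$, its image stays in the closed ball. The preimage of that ball is closed and lies in the open set $\mathcal U$, so the segment never leaves $\mathcal U$. The Lipschitz bound follows because $B(w,\varrho)$ is convex.

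(ii) Let $\zeta(t)$ be the path, and let $DF^+$ be the right inverse of $DF$ of least norm. By Peano's theorem, the equation $\dot w=DF(w)^+\dot\zeta$, written in a chart, has a local solution. This solution satisfies $F(w(t))=\zeta(t)$ and has speed at most $D$ times that of $\zeta$.

It therefore has a limit at the end of any interval of existence. The limit lies in $\mathcal U$, because the preimage of the path is closed. So the solution continues to the end of the path. ∎

**Lemma B.3 (One coiling step).** For every $k\ge2$ there is $C_k$ such that, for all large integers $\beta$, some smooth diffeomorphism $\Psi$ of $\mathbb R^k$ has these properties.

- It commutes with unit translation in $x_1$.
- It is the identity on $\{|x'|\ge1\}$.
- On $\{|x'|\le\beta^{-k}\}$, all singular values of $D\Psi$ are within a factor $C_k$ of $\beta^{k-1}$.

*Proof.* **A planar meander.** Put $h=1/(2\sqrt k)$. Take the vertical segments $\{j/(2\beta)\}\times[-h/2,h/2]$ for $j\in\mathbb Z$. Join them alternately at the top and at the bottom by reflected and translated copies of one fixed convex arc, scaled by $1/\beta$, so that the curve is smooth.

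Parameterize the curve at constant speed as $\zeta(t)$, with $\zeta(t+1)=\zeta(t)+(1,0)$. Its first coordinate is nondecreasing. Its speed is comparable to $\beta$, with constants depending on $k$. Let $\nu$ be its positively oriented unit normal.

After magnification by $\beta$, the curve consists of the same local shapes for every large $\beta$. Hence there is a constant $\epsilon_0\in(0,1)$ such that

$$X(t,y)=\zeta(t)+y\,\nu(t)$$

embeds $V=(\mathbb R/\mathbb Z)\times[-\epsilon_0/\beta,\epsilon_0/\beta]$ in $(\mathbb R/\mathbb Z)\times(-h,h)$. For $\epsilon_0$ small, its two partial derivatives are orthogonal, with lengths comparable to $\beta$ and equal to $1$.

**Extension to the plane.** The embedding $X$ is isotopic to the inclusion. Indeed, the curves $(1-s)\zeta(t)+s(t,0)$ are regular and embedded for all $s\in[0,1]$, since for $s>0$ their first coordinate has positive derivative. Shrink the normal coordinate, carry a thin normal strip along this compact family of curves, and expand it again.

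Apply Theorem A.1 and lift to the plane. This gives an isotopy $\psi_s$ of diffeomorphisms that commute with unit translation and equal the identity for $|y|\ge h$. It has $\psi_0=\mathrm{id}$, and $\psi_1=X$ on the strip $|y|\le\epsilon_0/\beta$.

**Extension to $\mathbb R^k$.** For $2\le j\le k$, let $\psi^{[j]}$ act on $(x_1,x_j)$ by $\psi_s$, where $s$ is a smooth function of the remaining coordinates. Take $s=1$ when they all have modulus at most $h$, and $s=0$ when one has modulus at least $2h$. Each $\psi^{[j]}$ is a diffeomorphism with the first two properties of the lemma.

Let $Z$ multiply $x_1$ by $\beta$. Let $\Theta$ fix $x_1$ and act on $x'$ by a radial diffeomorphism that is multiplication by $\epsilon_0\beta^{k-1}$ for $|x'|\le\beta^{-k}$ and the identity for $|x'|\ge1$. Set

$$\Psi=(\psi^{[2]}Z^{-1})\cdots(\psi^{[k]}Z^{-1})\,Z^{k-1}\Theta .$$

This equals the composition of the maps $Z^{-(j-2)}\psi^{[j]}Z^{j-2}$ and $\Theta$, so it has the first two properties.

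On $\{|x'|\le\beta^{-k}\}$, the map $Z^{k-1}\Theta$ has singular values $\beta^{k-1}$ and $\epsilon_0\beta^{k-1}$, and its image has $|x'|\le\epsilon_0/\beta$. Each factor $\psi^{[j]}Z^{-1}$ is then applied at a point where $|x_j|\le\epsilon_0/\beta$ and the other transverse coordinates have modulus below $h$. There it acts as $X(x_1/\beta,x_j)$, whose singular values are bounded above and below in terms of $k$ alone. This gives the third property. ∎

**Lemma B.4 (The clock code).** There are absolute constants $C,\Delta_0>0$ such that the following hold for $\lambda_0\in S$.

(a) In the coordinates $(u,e^{u_0}\omega)$, the derivatives of $\Gamma$ of orders one to three at $\lambda_0$ have norm at most $C$.

(b) If $\lambda\in S$ and $\Delta:=|\Gamma(\lambda)-\Gamma(\lambda_0)|\le\Delta_0$, then $|u-u_0|+e^{u_0}|\omega-\omega_0|\le C\Delta$.

*Proof.* (a) The coordinates $u$ and $\omega$ have bounded derivatives, because $u_0\ge-10$.

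First consider a derivative taken only in $u$. At most two terms in all the $p_l$ together contribute, and each is bounded. At most $L/b+1$ of the $q_j$ contribute, each by $O(B/L)$. The squared norm is therefore $O(1+B^2/L)=O(1)$.

Now consider a derivative that includes at least one differentiation in $e^{u_0}\omega$. The term of index $j$ in $p$ contributes $O(e^{-(u_0-j)})$, and it vanishes unless $j\le u_0$.

For $q_j$, put $x=u_0-jb$. This coordinate vanishes unless $x\ge0$. Its amplitude $B\chi(x/L)$ and the derivatives of that amplitude are $O(1+x)$, because $B\le L$. So it contributes $O((1+x)e^{-x})$. Both families of contributions have bounded sums.

(b) We have $|u-u_0|\le\Delta$. By (a), replacing $u$ with $u_0$ at fixed $\omega$ moves $\Gamma(\lambda)$ by $O(\Delta)$. It is therefore enough to treat the case $u=u_0$ and $\Delta\le\frac12$.

Put $\xi=\omega-\omega_0$, so that $|\xi|\le\Delta$. We will use the inequality

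$$|x|\le\tfrac\pi2\,|e^{\mathrm ix}-1|\qquad\text{for }|x|\le\pi. \tag{12}$$

*Coarse digits.* Let $j_*$ be the least $j\ge0$ with $u-jb<L$. For $j<j_*$ we have $jb\le R+10-L\le R$. So $q_j$ is one of the coordinates and has amplitude $B$, which gives

$$B\,|e^{\mathrm i\xi B^j}-1|\le\Delta .$$

If $|\xi|B^j\le2\Delta$, then (12) yields $|\xi|B^{j+1}\le\frac\pi2\Delta\le2\Delta$. Induction from $j=0$ gives $|\xi|e^{j_*b}\le2\Delta$.

*Fine digits.* Let $j$ be an integer with $j_*b<j\le u-1$. Both $u-j$ and $j+L-u$ are at least $1$. So one coordinate of $p$ equals $\exp(\mathrm i\omega e^j)$, which gives

$$|e^{\mathrm i\xi e^j}-1|\le\Delta .$$

If $|\xi|e^{j-1}\le2\Delta$, then $|\xi|e^j\le2e\Delta\le\pi$, and (12) yields $|\xi|e^j\le2\Delta$.

By induction, $|\xi|e^j\le2\Delta$ for some integer $j>u-2$. Hence $e^u|\xi|\le2e^2\Delta$. ∎
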